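# Cone Constraints Can Defeat Boundary Defense in Power System State Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust state estimators for power grids are often tightened by second-order cone constraints. Jin, Lavaei, Sojoudi and Baldick showed that these constraints never increase their line vulnerability index, but their guarantee that an attack stays local assumes that the cones on its boundary do not bind. We ask what happens when the attacker makes them bind. We consider lossy inductive lines, a voltage meter at every bus, enough flow meters on every line, and no upper bounds on readings or estimates. When the voltage meters carry enough weight, one inequality per line direction, called sealing, decides the outcome. For the $\ell_1$ and Huber losses without injection meters, an attack can cause unbounded error at exactly the buses reachable along unsealed directions. A line weighted equally at its two ends is sealed only if its active and reactive weights are proportional to its resistance and reactance. Thus one false reading can corrupt every bus, while the estimator without cones confines the error to one bus. If an active injection is metered, no $\ell_1$ weighting seals both directions of an adjacent line whose reactance exceeds its resistance. Measuring residuals in apparent power, with balanced weights at both ends, seals every line. Under explicit conditions on the weights and the attacked zone, this restores boundary defense against attacks of any size.

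---

Power measurements are linear in the squared voltage magnitudes and the phasor products along the lines. State estimation can therefore be posed as a linear program (LP) that minimizes absolute residuals [2], a criterion long used to reject bad data [3]. Every physical state also satisfies one cone inequality per line [4]. Adding these inequalities gives a second-order cone program (SOCP) [1, 5, 6]. Tighter still are the semidefinite program (SDP) [5, 7] and the exact nonconvex problem [8]. One would expect true constraints to make an estimator safer.

Error bounds such as those of [5] grow with the size of the corruption, so they do not say whether a large local attack stays local. The closest work is that of Jin, Lavaei, Sojoudi and Baldick [1], who call this property *boundary defense*. They certify it by a vulnerability index below one on each boundary line. They also show that the SOCP index never exceeds the LP index, and conclude that the cones always improve robustness. Their formal SOCP theorems, however, have a hypothesis absent from the summary theorem in their main text: the estimate in the attacked zone must be cone-compatible with the true voltages just outside it. That estimate is under the attacker's control.

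Here we ask how far an attack travels when this hypothesis is dropped, and which losses stop it. To our knowledge, the question has not been studied. The failure we find differs from the leverage and local breakdown effects of linear regression [9, 10], since the same sensing matrix contains the same attack once the constraints are removed.

## Physical consistency meets bad data

Let line $\{i,j\}$ have impedance $z=r+\mathrm i\chi$ with $r,\chi>0$. Put $x_k=|v_k|^2$ and $U_{ij}=v_i\bar v_j/\bar z$. The complex flows and injections are

$$S_{ij}=a\,x_i-U_{ij},\qquad S_i=\sum_{j\sim i}S_{ij},\qquad a=1/\bar z-\tfrac{\mathrm i}{2}b^{\rm sh}. \tag{1}$$

The two ends of a line see mirror images of one variable. That is, $U_{ji}=RU_{ij}$, where $R\xi=z\bar\xi/\bar z$ is the reflection of the complex plane that fixes $z$. Given readings $\mathbf y$, the estimators minimize

$$F(\mathbf x)=\sum_k\mu_k|x_k-y_k^{\rm mg}|+\sum_{(i,j)}N_{ij}(S_{ij}-y_{ij})+\sum_kN_k(S_k-y_k^{\rm inj}). \tag{2}$$

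The middle sum runs over both directions of each line, and $N_{ij},N_k$ are seminorms on $\mathbb C\cong\mathbb R^2$. A missing meter has weight zero. The weighted $\ell_1$ loss is the *componentwise* case

$$N(p+\mathrm iq)=w^p|p|+w^q|q|,$$

whose weights we record as $h=w^p+\mathrm iw^q$. Our theorems for this loss also cover its Huber version. We call the unconstrained minimizer the LP estimator, whatever the loss. The SOCP estimator imposes

$$x_k\ge0,\qquad |z|^2|U_{ij}|^2\le x_ix_j. \tag{3}$$

Throughout, the network is connected and every bus has a voltage meter. The flow meters on each line determine $U_{ij}$ once $x_i$ and $x_j$ are known. Section A gives the full assumptions.

The difficulty is visible in (3). Suppose that an attack inflates $x_i$. The honest flow meters at bus $i$ then have large residuals, which the estimator may be able to reduce by enlarging $U_{ij}$. The cone allows $|U_{ij}|$ to grow only like $\sqrt{x_ix_j}$. Raising $x_j$ therefore lowers the loss at a rate proportional to $\sqrt{x_i/x_j}$, which eventually exceeds the weight of any meter at bus $j$.

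Two buses suffice to see this. Take $r/\chi=1/3$, true voltages $1$, and the weights of [1]. Add $4$ per unit to the reading of $x_1$, the size of the bad data simulated in [1]. The vulnerability index is below one and LP recovers $x_2=1$, but no SOCP minimizer does (Example 1S).

## From one leaking line to global breakdown

Write $M_{ji}=N_{ji}+N_j$. We call the direction $i\to j$ **sealed** if

$$N_{ij}(a)-N_{ij}(a-U)+N_i(U)\le M_{ji}(RU)\qquad\text{for all }U\in\mathbb C. \tag{SEAL}$$

Otherwise it **leaks**. Sealing says that whatever is gained at the near end by moving $U_{ij}$ away from zero is lost at the far end. It depends on the line and the loss, and not on the operating point.

As in [1], an attack on a zone $Z$ changes arbitrarily the readings at its buses and on its internal lines. An estimator **contains** $Z$ if its error outside $Z$ is bounded by a constant times the noise level, uniformly over attacks. For the Huber loss, the threshold counts toward the noise level. With exact readings elsewhere and the loss (2), containment means exact recovery outside $Z$.

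Let $\circ$ mark true values. We call the voltage meters **dominant** if, at every bus $j$,

$$\mu_j>\sum_{i\sim j}L_{ij},\qquad L_{ij}=M_{ji}(a)+\frac{2\big(N_{ij}(S_{ij}^\circ)+M_{ji}(S_{ji}^\circ)\big)}{x_j^\circ}. \tag{4}$$

**Theorem 1 (Exact reach of an attack).** *Suppose that the loss is componentwise, there are no injection meters, and the voltage meters are dominant. Let $Z^*$ consist of $Z$ and all buses reachable from it along leaking directions.*

1. *The LP estimator contains $Z$.*
2. *The SOCP estimator contains $Z^*$.*
3. *For each $k\in Z^*$, adding $T$ to one suitable voltage reading in $Z$ makes the SOCP estimate of $x_k$ at least $cT$ for all large $T$, where $c>0$.*

*If each line has equal weights at its two ends, and on no line are they proportional to $(r,\chi)$, then $Z^*$ is the whole network for every nonempty $Z$.*

The weights of [1] need not be dominant, but they fail in the same way. Take any network with a bus of degree one, no line charging, and $r/\chi\le1/3$ on every line. Meter all voltages and flows. Every vulnerability index is then below one, yet a single false reading drives the SOCP error to infinity at every bus. Every honest voltage meter is eventually flagged as bad data. There are also networks with all injections metered in which the error travels arbitrarily far along lines certified as robust (Proposition 2S). The nonbinding hypothesis of [1] therefore cannot be removed.

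Tighter models do not avoid the problem. On a radial network without injection meters whose lines all leak both ways, the componentwise SDP and nonconvex estimators also break down at every bus. It suffices that the falsified voltage meter outweighs the power meters at its own bus (Theorem 1S).

## Relating leakage to weights and loss functions

The next result identifies the weights that protect both ends of a line.

**Theorem 2 (Which lines can be sealed).**

1. *For a componentwise loss with no injection meter at either end, a line is sealed both ways if and only if $h_{ji}=Rh_{ij}$. With equal weights at the two ends, this means $w^p:w^q=r:\chi$, and any other ratio leaks both ways.*
2. *For a componentwise loss, suppose that $\chi>r$ and the active injection at either end has positive weight. Then the line leaks in at least one direction, whatever the other weights. The same holds for $r>\chi$ and the reactive injection.*
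3. *For the apparent-power loss $N_{ij}=\rho_{ij}|\cdot|$, $N_i=\rho_i|\cdot|$, a line is sealed both ways if and only if $\rho_{ij}+\rho_i=\rho_{ji}+\rho_j$.*

The ratio in part 1 has a physical meaning. On a line without charging, a form of the voltage-drop equation of Baran and Wu [11] reads

$$|v_i|^2-|v_j|^2=r(p_{ij}-p_{ji})+\chi(q_{ij}-q_{ji}).$$

The only symmetric weights that seal the line are multiples of the coefficients of this identity.

## Restoring the boundary

Call a zone **regular** if each outside bus with an injection meter has at most one neighbor in it. This includes all zones considered in [1]. Call the injection meters **subordinate** if, for some $\lambda<1$, we have $N_k\le\lambda N_{kl}$ for every bus $k$ of degree at least two and every $l\sim k$.

**Theorem 3 (Boundary defense with cone constraints).** *For any loss of the form (2), suppose that the voltage meters are dominant and the injection meters are subordinate. The LP estimator contains every regular zone. The SOCP estimator contains every regular zone if and only if every line is sealed both ways.*

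This gives a design rule when all four flows on each line are metered. Choose any apparent-power injection weights $\rho_i\ge0$. On each line, pick $c>2\max(\rho_i,\rho_j)$ and set

$$\rho_{ij}=c-\rho_i,\qquad \rho_{ji}=c-\rho_j.$$

Then choose voltage weights satisfying (4). The estimator is still an SOCP, keeps every cone, and contains every regular zone.

For a particular zone, less is needed. Theorem 2S requires sealing only on the outgoing boundary lines and replaces dominance by a weaker margin condition. Without injection meters, a cut condition suffices.

## Conclusion

Valid physical constraints can turn a local error into a network-wide one, and the vulnerability index does not detect this. Under the weight conditions above, (SEAL) is the exact additional requirement. It can be met by changing the loss.

The results have limits. Our lower bound decays geometrically with distance, so the attack size it requires grows geometrically. Screening implausible readings or bounding the voltages would prevent unbounded errors, and we do not analyze those estimators. With injection meters, we give only a sufficient condition for long-range propagation. For the SDP and nonconvex estimators, we prove breakdown at every bus only on radial networks, and we prove no containment result.

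## Method summary

Propagation is proved by perturbing a minimizer along a cone. The square-root effect involved is familiar from error bounds for matrix inequalities [12]. Large attacks are handled by rescaling, as in breakdown analyses of $\ell_1$ regression [9].

Containment is proved by a repair step. We reset the outside variables to their true values and shrink the boundary products until they are feasible. Sealing bounds the cost of this step independently of the attack.

Sums of Euclidean residual norms are an established robust loss [13], and the level-set argument for the cut condition is standard for total variation [14].

## References

1. M. Jin, J. Lavaei, S. Sojoudi, R. Baldick. Boundary defense against cyber threat for power system operation. arXiv:1908.10315, 2019. A journal version appeared in *IEEE Trans. Inf. Forensics Secur.*, 2021. We refer to the statements in the preprint.
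2. M. Jin, I. Molybog, R. Mohammadi-Ghazi, J. Lavaei. Scalable and robust state estimation from abundant but untrusted data. *IEEE Trans. Smart Grid*, 2020.
3. W. Kotiuga, M. Vidyasagar. Bad data rejection properties of weighted least absolute value techniques applied to static state estimation. *IEEE Trans. Power App. Syst.*, 1982.
4. R. Jabr. Radial distribution load flow using conic programming. *IEEE Trans. Power Syst.*, 2006.
5. Y. Zhang, R. Madani, J. Lavaei. Conic relaxations for power system state estimation with line measurements. arXiv:1704.00133, 2017.
6. H. Ghassempour Aghamolki, Z. Miao, L. Fan. SOCP convex relaxation-based simultaneous state estimation and bad data identification. arXiv:1804.05130, 2018.
7. H. Zhu, G. Giannakis. Robust power system state estimation for the nonlinear AC flow model. arXiv:1206.4900, 2012.
8. G. Wang, G. Giannakis, J. Chen. Robust and scalable power system state estimation via composite optimization. arXiv:1708.06013, 2017.
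9. S. Ellis, S. Morgenthaler. Leverage and breakdown in $L_1$ regression. *J. Amer. Statist. Assoc.*, 1992.
10. L. Mili, C. Coakley. Robust estimation in structured linear regression. *Ann. Statist.*, 1996.
11. M. Baran, F. Wu. Network reconfiguration in distribution systems for loss reduction and load balancing. *IEEE Trans. Power Del.*, 1989.
12. J. Sturm. Error bounds for linear matrix inequalities. *SIAM J. Optim.*, 2000.
13. V. Kekatos, G. Giannakis. From sparse signals to sparse residuals for robust sensing. *IEEE Trans. Signal Process.*, 2011.
14. T. Chan, S. Esedoḡlu. Aspects of total variation regularized $L^1$ function approximation. *SIAM J. Appl. Math.*, 2005.

---

# Supplementary Material

Section A fixes the model, and Section B classifies sealed lines. Sections C and D prove propagation and containment. Section E treats the weights of [1], and Section F derives the main theorems.

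## A. Preliminaries

### A.1 Notations

We use $\langle\xi,\zeta\rangle=\operatorname{Re}(\bar\xi\zeta)$ on $\mathbb C$. For $h=w^p+\mathrm iw^q$ with $w^p,w^q\ge0$, let

$$B(h)=[-w^p,w^p]+\mathrm i[-w^q,w^q].$$

The componentwise seminorm with weight $h$ is the support function of $B(h)$. The weights of $N_{ij}$ and $N_i$ are $h_{ij}$ and $h_i$. The reflection $R$ is a self-adjoint isometry with $R^2=I$ and $Rz=z$. We omit the line subscript on $z$, $a$ and $R$.

### A.2 Power system modeling

The network is a connected simple graph on $n_b\ge2$ buses, with lines modeled by (1), as in [1]. On each line we assume $r,\chi>0$ and

$$m:=\min(\operatorname{Re}a,\operatorname{Im}a)>0,$$

so that charging does not cancel the series susceptance. A vector $\mathbf x$ consists of real $x_k$ and complex $U_{ij}=RU_{ji}$. We use three closed cones $\mathcal P\subseteq\mathcal S\subseteq\mathcal K$:

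- $\mathcal P$ consists of the vectors generated by voltages $v_k\in\mathbb C$ (the nonconvex estimator).
- $\mathcal S$ is defined likewise with $v_k\in\mathbb C^{n_b}$ and Hermitian inner products (SDP).
- $\mathcal K$ is defined by (3) (SOCP).

The true state $\mathbf x^\circ\in\mathcal P$ has all $x_k^\circ>0$.

### A.3 Measurement model

We assume that every $\mu_k$ is positive and that $U\mapsto N_{ij}(U)+N_{ji}(RU)$ is a norm for each line. Then $F$ is coercive and minimizers exist. Our statements hold for every global minimizer. The weight of the power meters at bus $k$ is

$$D_k=\sum_{l\sim k}M_{kl}(a).$$

Changing $x_k$ alone by $\delta$ changes the power terms of $F$ by at most $D_k|\delta|$. Dominance implies $\mu_k>D_k$.

The Huber version of a componentwise loss has a threshold $\psi>0$. It replaces each weighted absolute residual $t$ by $t^2/(2\psi)$ if $t\le\psi$, and by $t-\psi/2$ otherwise. With $n_m$ meters, it lies between $F-n_m\psi/2$ and $F$. Up to scaling, this is the mixed $\ell_2\ell_1$ objective of [1]. We set $\psi=0$ for (2) itself.

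An attack on $Z$ controls the voltage and injection readings in $Z$, and the flow readings on lines with both ends in $Z$. Let $\Delta$ be the sum of all other terms of (2) at $\mathbf x^\circ$. The noise level is

$$\eta=2\Delta+n_m\psi/2.$$

The *outside variables* are $x_k$ and $U_{kl}$ with $k,l\notin Z$. Containment means that their error has norm at most $C\eta$, with $C$ independent of the readings. Exact outside variables determine the voltages on each outside component up to a common phase.

## B. Sealed and leaking lines

**Lemma 1S (Geometric test).** *For a componentwise loss, $i\to j$ is sealed if and only if*

$$h_{ij}+B(h_i)\subseteq R\,B(h_{ji}+h_j). \tag{5}$$

*Proof.* We have $N_{ij}(a-U)\ge\langle h_{ij},a-U\rangle$. Equality holds for small $U$, because $a$ lies in the open positive quadrant. By homogeneity, (SEAL) is therefore equivalent to

$$\langle h_{ij},U\rangle+N_i(U)\le M_{ji}(RU)\qquad\text{for all }U.$$

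The two sides are the support functions of the two sets in (5). ∎

For a componentwise loss, define the *leak strength*

$$\kappa_{ij}=\operatorname{dist}\big(h_{ij},\,B(h_i)+R\,B(h_{ji}+h_j)\big).$$

If $h_i=0$, then $i\to j$ leaks exactly when $\kappa_{ij}>0$. Whenever $\kappa_{ij}>0$, separation gives a unit complex number $\omega$ with

$$\langle h_{ij},\omega\rangle-N_i(\omega)-M_{ji}(R\omega)=\kappa_{ij}. \tag{6}$$

**Proposition 1S (Classification).** *The three statements of Theorem 2 hold. Moreover, let $N$ be a norm invariant under sign changes of $p$ and $q$. If using $N$ at both ends, without injections or charging, seals a line of every impedance angle in $(0,\pi/2)$, then $N$ is a multiple of $|\cdot|$.*

*Proof.* Consider a componentwise loss and put $H_{ij}=h_{ij}+h_i$. Since $r,\chi>0$, the corner $H$ is the unique maximizer of $\langle z,\cdot\rangle$ on $B(H)$. If $i\to j$ is sealed, (5) gives $RH_{ij}\in B(H_{ji})$. Hence

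$$\langle z,H_{ij}\rangle=\langle z,RH_{ij}\rangle\le\langle z,H_{ji}\rangle,$$

with equality only if $RH_{ij}=H_{ji}$. Equality is forced if $j\to i$ is also sealed, or if $H_{ij}=H_{ji}$.

Without injections, this proves necessity in part 1, and sufficiency follows from (5). For equal weights $h$, sealing in either direction forces $Rh=h$, which means that $h$ is a real multiple of $z$.

For part 2, suppose that both directions are sealed, so that $RH_{ij}=H_{ji}$. If $w=\operatorname{Re}h_i>0$, then $H_{ij}-w\in h_{ij}+B(h_i)$. Thus $H_{ji}-wR(1)\in B(H_{ji})$, which requires

$$0\le\operatorname{Re}R(1)=(r^2-\chi^2)/|z|^2.$$

Likewise, $\operatorname{Im}h_i>0$ requires $0\le\operatorname{Im}R(\mathrm i)=(\chi^2-r^2)/|z|^2$.

For part 3, the left side of (SEAL) is at most $(\rho_{ij}+\rho_i)|U|$, with equality at $U=a$. The right side is $(\rho_{ji}+\rho_j)|U|$.

For the last claim, sealing says that $U=0$ minimizes $N(a-U)+N(RU)$. So some $\sigma\in\partial N(a)$ has $R\sigma$ in the dual unit ball. The average $\sigma'=(\sigma+R\sigma)/2$ lies in that ball and is parallel to $z$. Since $Ra=a$, it satisfies $\langle\sigma',a\rangle=N(a)$. Therefore

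$$N(e^{\mathrm i\varphi'})\ge N(e^{\mathrm i\varphi})\cos(\varphi'-\varphi)\qquad\text{for all }\varphi,\varphi'\in(0,\pi/2).$$

Exchanging the angles shows that the two values differ by $O((\varphi'-\varphi)^2)$. Hence $N(e^{\mathrm i\varphi})$ is constant on this arc, and by continuity and symmetry on the circle. ∎

## C. Error propagation

**Lemma 2S (A leak lifts the neighbor).** *Let $F$ be componentwise with arbitrary readings, and let $\mathbf x$ minimize $F$ over $\mathcal K$. If $\kappa_{ij}>0$ and $mx_i>2|y_{ij}|$, then*

$$x_j\ge\theta_{ij}^2\,x_i,\qquad\theta_{ij}=\min\left\{\frac{m|z|}{2},\ \frac{\kappa_{ij}}{2|z|(\mu_j+D_j)}\right\}.$$

*Proof.* If $|U_{ij}|\ge mx_i/2$, the claim follows from (3). Otherwise, the residual $ax_i-U_{ij}-y_{ij}$ lies in the open positive quadrant, where $N_{ij}=\langle h_{ij},\cdot\rangle$.

Take $\omega$ from (6). Add $\varepsilon\omega$ to $U_{ij}$, and increase $x_j$ by

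$$\delta=\frac{2\varepsilon|z|\sqrt{x_ix_j}+\varepsilon^2|z|^2}{x_i}.$$

Then $|z|^2(|U_{ij}|+\varepsilon)^2\le x_i(x_j+\delta)$, and the other cones at $j$ only become looser. For small $\varepsilon>0$, the loss changes by at most $-\kappa_{ij}\varepsilon+(\mu_j+D_j)\delta$. By optimality this is nonnegative. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives

$$\kappa_{ij}\le2|z|(\mu_j+D_j)\sqrt{x_j/x_i}.\qquad∎$$

**Lemma 3S (Large attacks).** *Fix $\mathbf y^0$ and $\mathbf b$, and let $\Phi$ be the loss (2) with readings $\mathbf b$. Let $\hat{\mathbf x}(T)$ minimize (2), or its Huber version, with readings $\mathbf y^0+T\mathbf b$ over $\mathcal C\in\{\mathcal P,\mathcal S,\mathcal K\}$. As $T\to\infty$, the vectors $\hat{\mathbf x}(T)/T$ stay bounded, and every limit point minimizes $\Phi$ over $\mathcal C$.*

*Proof.* By the triangle inequality, the objective differs from $T\Phi(\mathbf x/T)$ by at most a constant $C_0$ independent of $\mathbf x$ and $T$. Thus $\hat{\mathbf x}(T)/T\in\mathcal C$ has $\Phi$-value within $2C_0/T$ of the minimum. The claim follows because $\Phi$ is continuous and coercive and $\mathcal C$ is closed. ∎

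In particular, if $x_k>0$ at every minimizer of $\Phi$, then $\liminf\hat x_k(T)/T>0$. The same holds for a maximum of several coordinates.

**Theorem 1S (Breakdown).** *Suppose that $\mu_s>D_s$.*

**(a)** *Let the loss be componentwise, and add $T$ to the voltage reading at $s$. If a path from $s$ to $k$ has $\kappa_{ij}>0$ at every step, the SOCP estimate satisfies*

$$\liminf_{T\to\infty}\frac{\hat x_k}{T}\ge\Big(1-\frac{D_s}{\mu_s}\Big)\prod_{(i,j)\text{ on the path}}\theta_{ij}^2.$$

**(b)** *With the same loss and attack, suppose that the network is a tree without injection meters and that all lines leak both ways. Over $\mathcal P$ or $\mathcal S$, we have $\liminf\hat x_k/T>0$ at every bus.*

**(c)** *For any loss (2), suppose that some direction $s\to j$ leaks. There is an attack $T\mathbf b$ on $\{s\}$ such that $\liminf\max_{k\ne s}\hat x_k/T>0$ over each of $\mathcal P$, $\mathcal S$ and $\mathcal K$.*

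*Proof.* By Lemma 3S, it suffices to study a minimizer $\mathbf x$ of $\Phi$. Let $\mathbf e_s\in\mathcal P$ have $x_s=1$ and all other entries zero.

(a) Here $\mathbf b$ is $1$ at the voltage meter of $s$ and zero elsewhere. We have

$$\mu_s|x_s-1|\le\Phi(\mathbf x)\le\Phi(\mathbf e_s)\le D_s,$$

so $x_s\ge1-D_s/\mu_s>0$. All flow readings in $\Phi$ vanish, so Lemma 2S applies at each step of the path.

(b) Let $Y=\{k:x_k>0\}$. As in (a), $s\in Y$. Suppose that a connected component of $Y$ does not contain $s$, and set its voltages to zero. This strictly reduces the voltage loss and makes the flow loss zero on every line touching that component. Nothing else changes, which contradicts optimality. Hence $Y$ is connected.

If $Y$ is not the whole tree, some $j\notin Y$ has exactly one neighbor $i\in Y$. Replace $v_j=0$ by the multiple of $v_i$ that gives $U_{ij}=\varepsilon\omega$. Then $x_j=O(\varepsilon^2)$, and all other products at $j$ remain zero. By (6), the loss changes by at most $-\kappa_{ij}\varepsilon+O(\varepsilon^2)$, which is negative for small $\varepsilon$. Thus $Y$ contains every bus.

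(c) Let $U^*$ violate (SEAL) for $s\to j$. Let $\mathbf b$ have voltage reading $1$ and injection reading $S_s(\mathbf e_s)-U^*$ at $s$, with zeros elsewhere.

Suppose that $x_k=0$ for all $k\neq s$. By (3), $\mathbf x$ is a multiple of $\mathbf e_s$. Since $\mu_s>D_s$, optimality gives $\mathbf x=\mathbf e_s$. The injection residual at $s$ is then $U^*$.

Keep $v_s=1$, and choose $v_j$ so that $U_{sj}=\varepsilon U^*$, with $0<\varepsilon<1$. This point lies in $\mathcal P$ and has $x_j=O(\varepsilon^2)$. By convexity of $N_{sj}$, the change in $\Phi$ is at most

$$\varepsilon\big[N_{sj}(a-U^*)-N_{sj}(a)-N_s(U^*)+M_{js}(RU^*)\big]+O(\varepsilon^2).$$

The bracket is negative, a contradiction. ∎

## D. Boundary defense with binding cones

Fix a regular zone $Z$. Let $\partial Z$ be the set of directed lines $(i,j)$ with $i\in Z$ and $j\notin Z$. Let $J$ be the set of their outer endpoints.

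For an error vector $\mathbf e$ in the outside variables, write $u_k$ for its $x_k$ component. Put $E_{kl}=S_{kl}(\mathbf e)$ and $E_k=\sum_{l\sim k,\,l\notin Z}E_{kl}$. Define

$$G(\mathbf e)=\sum_{k\notin Z}\mu_k|u_k|+\sum_{(k,l):\,k,l\notin Z}N_{kl}(E_{kl})+\sum_{k\notin Z\cup J}N_k(E_k),$$

$$\Gamma_Z(\mathbf e)=G(\mathbf e)-\sum_{j\in J}N_j(E_j)-\sum_{(i,j)\in\partial Z}L_{ij}|u_j|.$$

Define $\Gamma_Z^{\rm LP}\ge\Gamma_Z$ by replacing $L_{ij}$ with $M_{ji}(a)$. Let $F_0$ be the loss (2) with the unattacked readings set to their true values.

**Lemma 4S (Repair at a sealed boundary).** *Suppose that every direction in $\partial Z$ is sealed. For every attack and every $\mathbf x\in\mathcal K$ with outside error $\mathbf e$, there is $\mathbf x'\in\mathcal K$ such that*

$$F_0(\mathbf x)-F_0(\mathbf x')\ge\Gamma_Z(\mathbf e).$$

*Without the cone constraints, the same holds with $\Gamma_Z^{\rm LP}$, and sealing is unnecessary.*

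*Proof.* Keep the variables inside $Z$, and reset the outside variables to their true values. On each $(i,j)\in\partial Z$, put

$$U'_{ij}=tU_{ij},\qquad t=\begin{cases}1,&x_j\le x_j^\circ,\\ x_j^\circ/x_j,&x_j>x_j^\circ.\end{cases}$$

Since $t^2x_j\le x_j^\circ$, the resulting vector $\mathbf x'$ lies in $\mathcal K$.

The voltage terms and internal flow terms of $Z$ do not change. The terms counted in $G(\mathbf e)$ drop to zero. We account for the remaining terms one boundary line at a time, writing

$$M=M_{ji},\qquad E=S_{ji}(\mathbf x)-S_{ji}^\circ.$$

*Far end.* By regularity, either $N_j=0$ or this is the only boundary line at $j$. At $\mathbf x$, the flow and injection terms at $j$ contribute

$$N_{ji}(E)+N_j(E+E_j)\ge M(E)-N_j(E_j).$$

At $\mathbf x'$ they contribute $Q_{\rm far}=M(S_{ji}(\mathbf x')-S_{ji}^\circ)$.

*Near end.* The function $f(U)=N_{ij}(ax_i-U-S_{ij}^\circ)$ is convex. Hence

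$$\begin{aligned}f(tU_{ij})-f(U_{ij})&\le(1-t)\big[f(0)-f(U_{ij})\big]\\&\le(1-t)\big[N_{ij}(ax_i)-N_{ij}(ax_i-U_{ij})+2N_{ij}(S_{ij}^\circ)\big].\end{aligned}$$

Whatever the injection reading at $i$, changing this line increases that term by at most $(1-t)N_i(U_{ij})$. By homogeneity and continuity, (SEAL) holds with $ax_i$ in place of $a$ for every $x_i\ge0$. So the total increase at the near end is at most

$$Q_{\rm near}=(1-t)\big[M(U_{ji})+2N_{ij}(S_{ij}^\circ)\big].$$

It remains to show that

$$Q_{\rm near}+Q_{\rm far}\le M(E)+L_{ij}|u_j|. \tag{7}$$

If $t=1$, then $Q_{\rm near}=0$ and $Q_{\rm far}=M(E-au_j)\le M(E)+M(a)|u_j|$.

If $t<1$, then $S_{ji}(\mathbf x')=tS_{ji}(\mathbf x)$ and $U_{ji}=ax_j-S_{ji}^\circ-E$. Therefore

$$Q_{\rm far}\le tM(E)+(1-t)M(S_{ji}^\circ),\qquad M(U_{ji})\le x_jM(a)+M(S_{ji}^\circ)+M(E).$$

Combining these bounds,

$$Q_{\rm near}+Q_{\rm far}\le M(E)+(1-t)x_jM(a)+2(1-t)\big[M(S_{ji}^\circ)+N_{ij}(S_{ij}^\circ)\big].$$

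Now $(1-t)x_j=u_j$ and $1-t\le u_j/x_j^\circ$, which proves (7). Summing over the boundary gives the lemma. Without the cones, take $t=1$ on every boundary line. ∎

**Theorem 2S (Containment).** *Let $Z$ be regular, with every direction in $\partial Z$ sealed. If $\Gamma_Z(\mathbf e)>0$ for all $\mathbf e\ne0$, then under every attack the SOCP estimate satisfies*

$$\|\hat{\mathbf e}\|_2\le\eta/\gamma,\qquad\gamma=\min_{\|\mathbf e\|_2=1}\Gamma_Z(\mathbf e)>0.$$

*The same holds for LP with $\Gamma_Z^{\rm LP}$, without sealing. Either of the following conditions makes $\Gamma_Z$ positive.*

**(a)** *The voltage meters are dominant and the injection meters are subordinate.*

**(b)** *There are no injection meters, each outside line $\ell=\{k,l\}$ has a number $\lambda_\ell\ge0$ with $N_{kl},N_{lk}\ge\lambda_\ell|\langle z,\cdot\rangle|$, and every nonempty set $Y$ of outside buses satisfies*

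$$\sum_{k\in Y}\mu_k+\sum_{\text{outside lines }\ell\text{ leaving }Y}\lambda_\ell\langle z,a\rangle>\sum_{(i,j)\in\partial Z,\ j\in Y}L_{ij}. \tag{8}$$

*Proof.* We have $|F-F_0|\le\Delta$, and the Huber version lies between $F-n_m\psi/2$ and $F$. Comparing a minimizer with its repair gives

$$\Gamma_Z(\hat{\mathbf e})\le F_0(\hat{\mathbf x})-F_0(\hat{\mathbf x}')\le\eta.$$

The bound follows because $\Gamma_Z$ is continuous and positively homogeneous. The LP case is identical.

Under (a), we have $N_j(E_j)\le\lambda\sum_{l\sim j,\,l\notin Z}N_{jl}(E_{jl})$ for each $j\in J$. This includes degree one, where both sides vanish. Hence

$$\Gamma_Z(\mathbf e)\ge\sum_{k\notin Z}\Big(\mu_k-\sum_{i\sim k}L_{ik}\Big)|u_k|+(1-\lambda)\sum_{(k,l):\,k,l\notin Z}N_{kl}(E_{kl}).$$

The right side vanishes only if $u=0$ and all flow terms vanish. The norm assumption in Section A.3 then gives $\mathbf e=0$.

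Under (b), $Rz=z$ gives $\langle z,E_{kl}-E_{lk}\rangle=\langle z,a\rangle(u_k-u_l)$. Thus line $\ell$ contributes at least $\lambda_\ell\langle z,a\rangle\big||u_k|-|u_l|\big|$ to $G$. Integrating (8) over the level sets $Y=\{k:|u_k|>\tau\}$, $\tau>0$, shows that $\Gamma_Z(\mathbf e)>0$ when $u\neq0$. When $u=0$, the norm assumption applies again. ∎

## E. The weights of the original estimator

In [1], each power row has unit Euclidean length in the variables $x_k$, $\operatorname{Re}(v_i\bar v_j)$ and $\operatorname{Im}(v_i\bar v_j)$. The voltage weights are $\mu_k=\sqrt{\deg k}$.

The LP vulnerability index $\alpha_{i\to j}$ is defined as follows. Scale all rows to unit length, and keep the columns of $x_j$, $x_k$ and $U_{jk}$ for $k\sim j$, $k\ne i$. Consider a signed sum of the rows that involve $U_{ij}$. The index is the least $\alpha$ such that every such sum can be canceled on these columns by rows supported there, using coefficients of size at most $\alpha$. The SOCP index is no larger [1].

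The injection rows at $j$ can be canceled on each other line $\{j,k\}$ by the flow rows at its $j$ end. What remains is a multiple of $x_j$, of size at most $M_{ji}(a)$, which the voltage row cancels. Thus

$$\alpha_{i\to j}\le\max\{M_{ji}(a),\,\lambda_j\}. \tag{9}$$

Here $\lambda_j$ is the largest ratio of an injection weight at $j$ to the corresponding flow weight on a line at $j$.

**Proposition 2S (Breakdown across certified lines).** *Take a network with no line charging, $r/\chi\le1/3$ on every line, and a bus $s$ of degree one. Use the weights of [1], with the $\ell_1$ or Huber loss.*

**(a)** *With all voltages and flows metered, and no injections, every vulnerability index is below $0.99$ and LP contains $\{s\}$. Adding $T$ to the voltage reading at $s$ gives $\liminf\hat x_k/T>0$ at every bus under SOCP.*

**(b)** *Attach two new pendant buses to each bus, through lines of impedance $\varepsilon(1+3\mathrm i)$. Meter all voltages, flows and injections. Let $Z$ consist of $s$ and its two pendant buses. For small fixed $\varepsilon>0$, every original line has index below one in both directions, and LP contains $Z$. Adding $T$ to the three voltage readings in $Z$ gives $\liminf\hat x_k/T>0$ at every original bus under SOCP.*

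*Proof.* (a) Write $a=g+\mathrm i\beta$ and $\tau=g/\beta=r/\chi$. Both ends of the line have weights

$$w^p=(2g^2+\beta^2)^{-1/2},\qquad w^q=(g^2+2\beta^2)^{-1/2}.$$

Hence

$$N_{ij}(a)=\frac{\tau}{\sqrt{2\tau^2+1}}+\frac1{\sqrt{\tau^2+2}}\le\frac1{\sqrt{11}}+\frac3{\sqrt{19}}<0.99.$$

The first inequality holds because the derivative $(2\tau^2+1)^{-3/2}-\tau(\tau^2+2)^{-3/2}$ is positive on $(0,1)$.

The index bound follows from (9). Also $\Gamma^{\rm LP}_{\{s\}}$ is positive, because the neighbor of $s$ has voltage weight at least $1$. Since $w^p/w^q>1>r/\chi$, every line leaks both ways by Proposition 1S. Finally, $\mu_s=1>D_s$, so Theorem 1S(a) applies.

(b) At each original bus, the injection weights are $O(\varepsilon)$. Their ratios to the flow weights tend to zero on original lines. On pendant lines, the ratios tend to $\sqrt{11/24}$ and $\sqrt{19/56}$. By (a) and continuity, for small $\varepsilon$ every original direction has

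$$\lambda_j<0.7,\qquad M_{ji}(a)<1,\qquad\kappa_{ij}>0.$$

The index bound follows from (9). Positivity of $\Gamma_Z^{\rm LP}$ follows as in Theorem 2S(a), since $Z$ has one boundary line and all voltage weights are at least $1$.

Let $j$ be the original neighbor of $s$. In the problem of Lemma 3S, the voltages equal to $1$ on $Z$ and $0$ elsewhere have loss $M_{sj}(a)<1$. Any point with $x_s=0$ has loss at least $\mu_s>1$. So every minimizer has $x_s>0$, and Lemma 2S carries positivity to all original buses. ∎

**Example 1S (A moderate attack).** Take two buses with $a=1+3\mathrm i$, no charging, no injection meters, and true voltages $v_1=v_2=1$. Write $\bar zU_{12}=c+\mathrm id$, so that the cone is $c^2+d^2\le x_1x_2$. The flows are

$$\begin{aligned}p_{12}&=x_1-c+3d,&q_{12}&=3(x_1-c)-d,\\ p_{21}&=x_2-c-3d,&q_{21}&=3(x_2-c)+d.\end{aligned}$$

Change the reading of $x_1$ to $5$. With $w^p=11^{-1/2}$ and $w^q=19^{-1/2}$, the loss is

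$$F=|x_1-5|+|x_2-1|+w^p(|p_{12}|+|p_{21}|)+w^q(|q_{12}|+|q_{21}|).$$

LP returns $x_2=1$ by Proposition 2S(a). At any point of $\mathcal K$ with $x_2=1$, the Cauchy–Schwarz inequality gives

$$\begin{aligned}F&\ge|x_1-5|+w^p(p_{12}+0.4\,p_{21})+w^q(q_{12}-q_{21})\\&\ge|x_1-5|+(w^p+3w^q)x_1+0.4w^p-3w^q-0.4304\sqrt{x_1}.\end{aligned}$$

Here we used that the coefficient vector $(-1.4w^p,\ 1.8w^p-2w^q)$ of $(c,d)$ has length below $0.4304$. The last expression decreases up to $x_1=5$ and increases afterward. Its minimum exceeds $3.418$.

On the other hand, the point $(x_1,x_2,c,d)=(5,\,1.225,\,2.44,\,-0.405)$ is feasible and has

$$F=0.225+1.345\,w^p+12.135\,w^q<3.415.$$

So no SOCP minimizer has $x_2=1$.

## F. Proofs of the main theorems

**Proof of Theorem 1.** Without injection meters, every zone is regular and subordination is automatic. Part 1 follows from Theorem 2S(a). Every direction leaving $Z^*$ is sealed by construction, so the same theorem gives part 2. Dominance gives $\mu_s>D_s$ at every bus, and every leaking direction has $\kappa_{ij}>0$. Thus Theorem 1S(a) gives part 3. The last assertion follows from Proposition 1S and connectivity. ∎

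**Proof of Theorem 2.** This is contained in Proposition 1S. ∎

**Proof of Theorem 3.** The LP statement and the sufficiency of sealing follow from Theorem 2S(a). Conversely, suppose that $s\to j$ leaks. The zone $\{s\}$ is regular, and dominance gives $\mu_s>D_s$. Theorem 1S(c) gives attacks on this zone whose outside error tends to infinity while $\eta$ stays fixed. Hence SOCP does not contain $\{s\}$. ∎
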